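\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\e}{\mathbf{e}}
\DeclareMathOperator{\avg}{avg}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\err}{err}

\begin{document}
\title{A Local-to-Global Theorem for Independence Tests Without Ground Truth}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Noisy learners with independent errors can be evaluated without ground truth. It has been conjectured that independence can itself be certified, by checking that different trios of learners return the same evaluation. We disprove this for ensembles of every size and determine what local consistency does certify. Suppose that most groups of $2L$ learners in a large ensemble are within $\delta$ of some independent model with $L$ labels. We prove that one $L$-valued labeling of the whole sample then leaves a residual covariance of order $\delta^{1/L}$. The joint decisions are arbitrary, the local models need not agree, and no accuracy, separation or exchangeability is assumed. Both the group size $2L$ and the exponent $1/L$ are optimal. For $n$ informative classifiers, groups of four suffice for every $L$. If the quartets fit a common evaluation to within $\delta$, the true pair correlations are comparable to the error rate of one explicit weighted vote, up to an additive $O(\delta+1/n)$.
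\end{abstract}

\section{Introduction}

An ensemble of classifiers can sometimes grade itself. If its members err independently given the true label, their agreements and disagreements determine their accuracies. This form of \emph{ground truth inference} goes back to Dawid and Skene \cite{DS}, and it has spectral \cite{JNK} and closed-form algebraic \cite{CE20} solutions. Its weak point is the independence assumption, which refers to the very labels that are missing. The assumption can fail badly, as it does for panels of language-model judges \cite{Kohli}.

Corrada-Emmanuel, Pantridge, Zahrebelski, Chaganti and Simeonov \cite{CE20} proposed to let the ensemble check the assumption too. Three binary classifiers determine an evaluation, so four classifiers give four evaluations to compare. Their \emph{four consistent trios conjecture} says that agreement among these forces all 2-way and 3-way error correlations on the sample to vanish. They also asked how the size of a disagreement controls the size of the correlations. Later work has developed alarms and diagnostics for dependence \cite{CE24,ES}. Our subject is the opposite direction: what has been proved about an ensemble that \emph{passes} a local test?

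Changing the true labels changes the error correlations and leaves every decision in place. So the most that a test can certify is that \emph{some} labeling of the sample makes the learners nearly independent. This is far from automatic. A test on small groups sees only low-order marginals. Each group may be explained by a different hidden variable, and none of these need be a labeling of the actual items. We find the exact group size at which a common labeling is forced to exist.

\subsection{From local consistency to a labeling of the sample}

Our first theorem shows that the conjecture fails even if the ground truth is chosen in its favor. As in \cite{CE20}, $\phi_\ell$ is the prevalence of the label $\ell\in\{\alpha,\beta\}$. The error correlation $\Gamma_{\ell;i,j}$ is the covariance, on items with that label, of the indicators that classifiers $i$ and $j$ are correct.

\begin{theorem}\label{th:trios}
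For every $n\ge4$ there is a sample classified by $n$ binary classifiers with the following properties. Every decision pattern occurs. Every trio returns the same independent solution, with prevalence $1/2$ and all accuracies $7/8$, up to exchange of the labels. Yet every assignment of true labels satisfies
\[
\sum_{\ell}\phi_\ell\,\avg_{i\ne j}\Gamma_{\ell;i,j}>\frac1{200}.
\]
\end{theorem}

Now let $X_1,\dots,X_n$ be the outputs of arbitrary learners on a random item, and let $L\ge2$ be the number of labels. An \emph{independent model} is a mixture of at most $L$ product distributions. The \emph{discrepancy} $\delta_T$ of a group $T$ is the total variation distance from the law of $(X_i)_{i\in T}$ to the nearest independent model. A \emph{score} is a function $z=\frac1n\sum_i g_i(X_i)$ with $|g_i|\le1$. The \emph{residual covariance} of a labeling $Y$ is
\[
\lambda(Y)=\max_{\text{scores }z}\ \E\Var(z\mid Y).
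\]
Learners that are independent given $Y$ have $\lambda(Y)\le1/n$. Conversely, $\lambda(Y)$ bounds the mean square error correlation of every fixed order (Lemma~\ref{lem:compare}). Our main result is the following.

\begin{theorem}\label{th:main}
For each $L\ge2$ there is a constant $C$, depending only on $L$, with the following property. Let $n\ge2L$, and suppose that $\delta_T\le\delta$ for all but a fraction $\varepsilon$ of the groups $T$ of size $2L$. Then there is a labeling $Y$ with at most $L$ values, depending only on the decisions, such that
\[
\lambda(Y)\le C\Bigl(\delta^{1/L}+\bigl(\varepsilon+\tfrac1n\bigr)^{\frac1{2L(L+2)}}\Bigr).
\]
\end{theorem}

The group size and the exponent of $\delta$ cannot be improved, and the exponent of $1/n$ must tend to zero as $L$ grows.

\begin{theorem}\label{th:sharp}
For each $L\ge2$ there is $c>0$ for which the following ensembles of two-output learners exist. Each lower bound holds for every $L$-valued labeling $Y$.
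\begin{enumerate}
\item[(a)] For all large $n$, a sample in which all groups of size $2L-1$ agree exactly with one independent model, and $\lambda(Y)\ge c$.
\item[(b)] For each $\delta\in(0,1)$ and all large $n$, a sample in which all groups of size $2L$ have $\delta_T\le\delta$, and $\lambda(Y)\ge c\,\delta^{1/L}$.
\item[(c)] For $L\ge3$ and all large even $n$, a weighted sample in which all groups of size $2L$ have $\delta_T=0$, and $\lambda(Y)\ge c\,n^{-1/(L-1)}$.
\end{enumerate}
\end{theorem}

The last theorem returns to the setting of the conjecture, where one evaluation is proposed for the whole ensemble. It relates the discrepancy to the \emph{true} correlations. We write $\gamma_d(Y)$ for the root mean square $d$-way error correlation under $Y$, defined in Section~2, and $\e_a$ for the indicator vector of the value $a$.

\begin{theorem}\label{th:quartets}
Let $n\ge4$ classifiers have outputs in $\{1,\dots,L\}$. Let $Q$ be an independent model with prevalences at least $1/K$ and column-stochastic confusion matrices $M_i$ satisfying $\|M_i^{-1}\|\le K$. Let $\delta$ be the root mean square, over quartets, of the total variation distance between the observed marginal and that of $Q$. Put
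\[
\Delta=\delta+\frac1n,\qquad W=\frac1n\sum_iM_i^{-1}\e_{X_i},\qquad \hat Y=\arg\max_yW_y .
\]
For a labeling $Y$, let $\err(Y)$ be the minimum of $\Prob(\sigma(Y)\ne\hat Y)$ over permutations $\sigma$ of the labels. Then every labeling, including the true one, satisfies
\[
c\,\err(Y)-C\Delta\ \le\ \gamma_2(Y)\ \le\ \gamma_2(Y)+\gamma_3(Y)\ \le\ C\bigl(\err(Y)+\Delta\bigr),
\]
where $c,C>0$ depend only on $L$ and $K$. In particular, $\gamma_2(\hat Y)+\gamma_3(\hat Y)\le C\Delta$.
\end{theorem}

\subsection{Organization of the paper}

The rest of this section discusses earlier work. Section~2 fixes the terminology. Section~3 explains what trios miss. Section~4 outlines the proof of Theorem~\ref{th:main} and derives a test from it. Section~5 reads Theorem~\ref{th:quartets} as a corrected form of the conjecture, and Section~6 concludes. Full proofs are in the appendix.

\subsection{Connections to other fields}

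The closest result is due to Vandermeulen and Scott \cite{VS}. They consider observations that are conditionally independent and identically distributed. A mixture with $L$ components is then determined among all finite mixtures by $2L$ observations, and not always by $2L-1$. Four suffice if the components are linearly independent. The numbers $2L$ and $4$ thus have a precedent, which in one dimension comes from the theory of moment matrices \cite{Lindsay}. Wu and Yang \cite{WY} prove quantitative moment comparisons in one dimension. Our examples for Theorem~\ref{th:sharp}(a,b) use the moment matching that is standard in this literature. In all of that work the data are a mixture from the outset. Here neither conditional independence nor any symmetry among the learners is given.

Mixtures of non-identical products can be identified from $2L-1$ separated variables \cite{GJMRS}, again assuming that the model holds. Gordon and Schulman \cite{GS} show by an invariant subspace argument that the rank of a matrix of products can be raised one variable at a time. Our Lemmas~\ref{lem:escape} and~\ref{lem:grow} make that idea quantitative in a setting with no mixture available. Bounding the number of classes from below by the rank of a two-way table is also well known \cite{KS}. Theorem~\ref{th:main} supplies a converse to that bound.

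Correlation rounding \cite{RT} and the regularity lemma of Bapst and Coja-Oghlan \cite{BC} split \emph{any} distribution into classes on which most pairs are nearly independent. Their number of classes grows as the tolerance shrinks. We characterize when a prescribed number $L$ is enough. Measuring dependence by an average conditional covariance follows Stout's essential independence \cite{Stout}. Methods such as \cite{JFNJK} take a different route and estimate a specified dependence structure.

\section{Terminology and definitions}

\subsection{What is a labeling?}

A \emph{weighted sample} is a finite probability space $(\Omega,\Prob)$, and a \emph{sample} is the uniform case. A learner is a function $X_i$ from $\Omega$ to a finite set. The constant in Theorem~\ref{th:main} does not depend on the sizes of these sets. A \emph{labeling} is a function $Y:\Omega\to\{1,\dots,L\}$. The ground truth is one particular labeling. Discrepancies are observable, since they are computed from decision counts alone. Nothing is assumed about how the sample was produced.

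We write $\avg$ for a uniform average over indices and $[n]=\{1,\dots,n\}$. The norm $\|\cdot\|_2$ is that of $L^2(\Omega,\Prob)$, and $|\cdot|$ is the Euclidean norm of a vector or tensor. Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $L$ and may change from line to line.

\subsection{How are error correlations measured?}

Given $Y$, put $\xi_i=\e_{X_i}-\E[\e_{X_i}\mid Y]$ and define
\[
\Gamma^y_{i_1\dots i_d}=\E[\xi_{i_1}\otimes\dots\otimes\xi_{i_d}\mid Y=y],\qquad
\gamma_d(Y)=\sum_y\Prob(Y=y)\bigl(\avg|\Gamma^y_{i_1\dots i_d}|^2\bigr)^{1/2}.
\]
The average is over distinct indices, and empty classes are omitted. For binary classifiers, each entry of $\Gamma^y_{i_1\dots i_d}$ is, up to sign, the $d$-way error correlation of \cite{CE20}.

\begin{lemma}\label{lem:compare}
For $2\le d\le n$ we have $\gamma_d(Y)^2\le C_d\,L\,\lambda(Y)$, where $C_d$ depends only on $d$. If each learner has at most $q$ outputs, then $\lambda(Y)\le q\,\gamma_2(Y)+1/n$.
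\end{lemma}

\section{What consistent trios miss}

Suppose that there are three kinds of items: plainly $\alpha$, plainly $\beta$, and so hard that every classifier guesses. The sample in Theorem~\ref{th:trios} is of this form. Its trios agree because they all have the same counts. A trio sees three moments of the item type, and the two-point Gauss quadrature rule matches those three moments. The trio solution is this quadrature rule. The average vote, however, has three clusters, and two labels cannot account for them. A fourth moment is needed to see the third cluster. With $L$ labels the same obstruction survives through $2L-1$ moments.

\section{Testing independence on groups of $2L$ learners}

We prove Theorem~\ref{th:main} by contraposition, in four steps.
\begin{enumerate}
\item If every labeling has large residual covariance, some score $z$ is far from every $L$-valued function (Lemma~\ref{lem:common}).
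\item Such a score puts substantial mass on $L+1$ narrow, separated intervals, possibly of very different sizes (Lemma~\ref{lem:witness}).
\item These intervals define a seminorm in which many groups of $L$ learners carry $L+1$ robustly independent functions (Lemmas~\ref{lem:escape} and~\ref{lem:grow}).
\item For many pairs of such groups, the cross-moment matrix of these functions is far from rank $L$ (Lemma~\ref{lem:minors}). No independent model allows this for disjoint groups.
\end{enumerate}
The last two steps give the sharp exponent. The seminorm is built so that multiplication by a typical learner is bounded, and each added learner then costs only one power of the separation. A cross-moment matrix need not be positive semidefinite, and a lower bound on its determinant alone would give an exponent of order $1/L^2$. We instead compare its minors of consecutive sizes, using a positivity that appears after averaging over groups.

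Let $D$ be the average of $\delta_T$ over groups of size $2L$, and let $\lambda^*=\min_Y\lambda(Y)$.

\begin{corollary}\label{cor:test}
If each learner has at most $q$ outputs, then, with $c_{L,q}>0$,
\[
c_{L,q}\,D^2\le\lambda^*\le C\,(D+1/n)^{\frac1{4L(L+2)}}.
\]
\end{corollary}

So a large ensemble is nearly independent under some labeling exactly when a random group of $2L$ members nearly fits an independent model. One can estimate $D$ by sampling groups and items. The number of decisions read depends only on $L$, $q$ and the desired accuracy and confidence.

The labeling $Y$ of Theorem~\ref{th:main} is useful even when it differs from the ground truth $Y'$. For $|g_i|\le1$, choosing signs and applying Cauchy--Schwarz gives
\[
\avg_i\bigl|\E\bigl[(g_i(X_i)-\E[g_i(X_i)\mid Y])\,1_{Y'=y}\bigr]\bigr|\le\sqrt{\lambda(Y)}.
\]
Up to this average error, the true performance of all $n$ learners is determined by their decisions and the single $L\times L$ table of $Y$ against $Y'$.

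\section{The consistent quartets theorem}

Suppose that all trios of $n$ binary classifiers return the same evaluation $Q$. Suppose also that its prevalence is bounded away from $0$ and $1$, and that the sum of each classifier's two label accuracies is bounded away from $1$. Then Theorem~\ref{th:quartets} applies. With outputs coded as $\pm1$, a quartet marginal can differ from that of $Q$ in only one Fourier coefficient. Their distance is
\[
\tfrac12\bigl|\E[X_iX_jX_kX_l]-\E_Q[X_iX_jX_kX_l]\bigr|.
\]
This parity check is the statistic missing from the conjecture. Once it is included, the 2-way and 3-way correlations under the weighted vote $\hat Y$ are $O(\delta+1/n)$ in root mean square. The true correlations are equally small if and only if that vote is wrong on an $O(\delta+1/n)$ fraction of the items, up to exchange of the labels. At this precision, the only dependence that escapes the test is an error of the ensemble as a whole.

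\section{Conclusions}

Consistent trios do not certify independence, however many classifiers take part. Consistent groups of size $2L$ certify approximate independence under some labeling, with the optimal exponent $1/L$ in the discrepancy. For informative classifiers, quartets suffice and the relation is linear.

The bounds concern large ensembles, and we have not optimized their constants. For $L\ge3$ the best exponent of $1/n$ in Theorem~\ref{th:main} lies between $1/(2L(L+2))$ and $1/(L-1)$, and we have not determined it. We give an explicit efficient labeling only in the setting of Theorem~\ref{th:quartets}.

\begin{thebibliography}{99}
\bibitem{BC} V. Bapst and A. Coja-Oghlan. Harnessing the Bethe free energy. \emph{Random Structures \& Algorithms}, 2016.
\bibitem{CE24} A. Corrada-Emmanuel. Algebraic evaluation theorems. arXiv:2412.16238.
\bibitem{CE20} A. Corrada-Emmanuel, E. Pantridge, E. Zahrebelski, A. Chaganti and S. Simeonov. Independence tests without ground truth for noisy learners. arXiv:2010.15662.
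\bibitem{DS} A. P. Dawid and A. M. Skene. Maximum likelihood estimation of observer error-rates using the EM algorithm. \emph{Applied Statistics}, 1979.
\bibitem{ES} N. Egami and S. Shin. Debiased inference for AI-generated data without gold-standard labels: identification via multiple imperfect measurements. arXiv:2608.18294.
\bibitem{GJMRS} S. L. Gordon, E. Jahn, B. Mazaheri, Y. Rabani and L. J. Schulman. Identification of mixtures of discrete product distributions in near-optimal sample and time complexity. arXiv:2309.13993.
\bibitem{GS} S. L. Gordon and L. J. Schulman. Hadamard extensions and the identification of mixtures of product distributions. arXiv:2101.11688.
\bibitem{GT} S. A. Goreinov and E. E. Tyrtyshnikov. The maximal-volume concept in approximation by low-rank matrices. \emph{Contemporary Mathematics}, 2001.
\bibitem{JFNJK} A. Jaffe, E. Fetaya, B. Nadler, T. Jiang and Y. Kluger. Unsupervised ensemble learning with dependent classifiers. arXiv:1510.05830.
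\bibitem{JNK} A. Jaffe, B. Nadler and Y. Kluger. Estimating the accuracies of multiple classifiers without labeled data. \emph{AISTATS}, 2015.
\bibitem{KS} H. Kasahara and K. Shimotsu. Nonparametric identification of multivariate mixtures. Hitotsubashi University Discussion Paper 2010-09.
\bibitem{Kohli} G. Kohli. Nine judges, two effective votes: correlated errors undermine LLM evaluation panels. arXiv:2605.29800.
\bibitem{Lindsay} B. G. Lindsay. Moment matrices: applications in mixtures. \emph{Annals of Statistics}, 1989.
\bibitem{RT} P. Raghavendra and N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. \emph{SODA}, 2012.
\bibitem{Stout} W. F. Stout. A new item response theory modeling approach with applications to unidimensionality assessment and ability estimation. \emph{Psychometrika}, 1990.
\bibitem{VS} R. Vandermeulen and C. Scott. An operator theoretic approach to nonparametric mixture models. arXiv:1607.00071.
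\bibitem{WY} Y. Wu and P. Yang. Optimal estimation of Gaussian mixtures via denoised method of moments. arXiv:1807.07237.
\end{thebibliography}

\appendix
\section{Proofs}

\subsection{Proof of Lemma \ref{lem:compare}}

Fix $y$ and draw $\omega,\omega'$ independently from the class $Y=y$. Put $k=\avg_i\langle\xi_i(\omega),\xi_i(\omega')\rangle$, so that $|k|\le2$. The average of $|\Gamma^y_{i_1\dots i_d}|^2$ over all of $[n]^d$ equals $\E k^d\le2^{d-2}\E k^2$. For fixed $\omega'$, the function $k$ is a score minus its mean on the class. Hence $\Prob(Y=y)\E k^2\le\lambda(Y)$. At least a fraction $d!/d^d$ of all tuples have distinct entries. Summing over $y$ and applying Cauchy--Schwarz gives the first claim.

For the second, expand $\Var(z\mid Y=y)$. The diagonal contributes at most $1/n$. The conditional covariance of $g_i(X_i)$ and $g_j(X_j)$ is at most $q|\Gamma^y_{ij}|$. \qed

\subsection{Proof of Theorem \ref{th:trios}}

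\textit{All trios can agree although no labeling makes the pair correlations small.}

Code the outputs as $\pm1$. Take each of the $2^n$ patterns $7$ times, and each of the two unanimous patterns $9\cdot2^{n-1}$ more times. For distinct indices,
\[
\E X_i=0,\qquad\E X_iX_j=9/16,\qquad\E X_iX_jX_k=0.
\]
These moments determine the law of a trio. They are the moments of the independent model with prevalence $1/2$ and conditional means $\pm3/4$, that is, accuracies $7/8$.

The quantity to be bounded is the average of the same quantity over quartets, and each quartet has the law of the case $n=4$. So assume $n=4$. The score $z=\avg_iX_i$ takes the values $-1,-\frac12,0,\frac12,1$ with probabilities $(79,28,42,28,79)/256$.

Fix a labeling and put $v_i=\sqrt{\phi_\alpha\phi_\beta}\,(\E[X_i\mid\alpha]-\E[X_i\mid\beta])$, or $v_i=0$ if a class is empty. The law of total covariance gives
\[
4\sum_\ell\phi_\ell\avg_{i\ne j}\Gamma_{\ell;i,j}
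=\frac9{16}-\avg_{i\ne j}v_iv_j
\ge\frac9{16}-(\avg_iv_i)^2=\frac9{16}-\Var\E[z\mid Y].
\]
Maximizing $\Var\E[z\mid Y]$ is the same as minimizing $\E(z-w_Y)^2$ over labelings and two centers $w_\alpha,w_\beta$. For fixed centers a threshold on $z$ is optimal. Up to symmetry there are two nontrivial thresholds. The class $\{z=1\}$ gives $79/177$, and the class $\{z>0\}$ gives the larger value $93^2/(107\cdot149)$. Finally,
\[
\frac9{16}-\frac{8649}{15943}=\frac{5103}{255088}>\frac1{50}.
\]
This proves the theorem. \qed

\subsection{Proof of Theorem \ref{th:main}}

\textit{If most groups of $2L$ learners nearly fit an independent model, one labeling nearly explains every score.}

Merge items with the same decision pattern, so that every function on $\Omega$ is a function of the decisions. For a real function $z$, let
\[
\Phi(z)=\min_{\mathcal W\subset\mathbb R,\ 1\le|\mathcal W|\le L}\|\dist(z,\mathcal W)\|_2
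\]
be its distance to the functions with at most $L$ values. Fix the constants
\[
\theta=\frac1{8(L+1)},\qquad\eta=\frac\theta4,\qquad\kappa=\frac\theta{4(L+1)}.
\]

\subsubsection{A score far from $L$ values occupies $L+1$ separated intervals}

A \emph{$(\rho,s)$-witness} for $z$ consists of real centers $w_0,\dots,w_L$ and scales $t_0,\dots,t_L\ge s$ such that
\[
|w_a-w_b|\ge\max(t_a,t_b)\quad(a\ne b),\qquad
\Prob(B_a)\ge\rho^2/t_a^2,\quad\text{where }B_a=\{|z-w_a|\le\eta t_a\}.
\]
The events $B_a$ are disjoint.

\begin{lemma}\label{lem:witness}
Let $\tau>0$. If $z$ has no $(2^{-k}\tau,2^k\tau)$-witness for any integer $k\ge0$, then $\Phi(z)\le C\tau$.
\end{lemma}

\begin{proof}
Fix $k$ and run through the scales $t=2^j\tau$ for $j=k,k+1,\dots$. At scale $t$, keep selecting points $w$ that are at distance at least $t$ from all earlier selections and satisfy $\Prob(|z-w|\le\eta t)\ge4^{-k-j}$, until none remains. Any $L+1$ selections would form a forbidden witness. So the selected set $\mathcal W_k$ has at most $L$ points. It is nonempty because $z$ is bounded. By construction,
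\begin{equation}\label{eq:light}
j\ge k,\quad\dist(w,\mathcal W_k)\ge2^j\tau\quad\Longrightarrow\quad\Prob(|z-w|\le\eta2^j\tau)<4^{-k-j}.
\end{equation}

For $j\ge0$ let $I_j=\{w:2^j\tau\le\dist(w,\mathcal W_0)<2^{j+1}\tau\}$ and $m_j=4^j\,\Prob(z\in I_j)$. The set $I_j$ is covered by $C$ intervals of radius $\eta2^{j-1}\tau$ with centers in $I_j$. Thus \eqref{eq:light} with $k=0$ gives $m_j\le C$.

If $j\ge k+1$ and $\dist(I_j,\mathcal W_k)\ge2^{j-1}\tau$, then \eqref{eq:light} at scale $j-1$ gives $m_j\le C4^{-k}$. A point at distance less than $2^{j-1}\tau$ from $I_j$ has distance from $\mathcal W_0$ in $[2^{j-1}\tau,2^{j+2}\tau)$. For a given point this happens for at most three values of $j$. Hence, for every $k$, at most $k+1+3L$ of the numbers $m_j$ exceed $C4^{-k}$. Arranged in decreasing order they decay geometrically, so $\sum_jm_j\le C$. Therefore
\[
\E\dist(z,\mathcal W_0)^2\le\tau^2+4\tau^2\sum_jm_j\le C\tau^2.\qedhere
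\]
\end{proof}

\subsubsection{A witness rules out small invariant subspaces}

Let $z=\avg_ix_i$ be a score, where $x_i=g_i(X_i)$, and suppose that it has a $(\rho,s)$-witness. By increasing $s$ we may assume that $s=\min_at_a$. Define $u=(z-w_a)/(\eta t_a)$ on each $B_a$, and $u=0$ elsewhere. Then $|u|\le1$.

Let $H$ be the following random function on $\Omega$. Choose a length $j\ge0$ with probability $2^{-j-1}$ and multiply $j$ independent factors. Each factor is $u$ with probability $1/2$, and otherwise is $x_i$ for a uniform index $i$. Thus $|H|\le1$. Define the Hilbert seminorms
\[
N_a(f)^2=(s/t_a)^2\,\E_H\bigl(\E[fH\mid B_a]\bigr)^2,\qquad N(f)^2=\sum_{a=0}^LN_a(f)^2.
\]
The law of $H$ times one further independent factor is at most twice the law of $H$. Hence
\begin{equation}\label{eq:bounded}
N_a(uf)\le2N_a(f),\qquad\avg_iN(x_if)^2\le4N(f)^2.
\end{equation}
Since $H=1$ with probability at least $1/2$,
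\begin{equation}\label{eq:one}
N_a(1)^2\ge\tfrac12(s/t_a)^2,\qquad\tfrac12\le N(1)^2\le L+1.
\end{equation}
On $B_b$ we have $z-w_a=(w_b-w_a)+\eta t_bu$. So \eqref{eq:bounded} gives
\begin{equation}\label{eq:shift}
N_a((z-w_a)f)\le\tfrac12\theta t_aN_a(f),\qquad N_b((z-w_a)f)\ge\tfrac12t_aN_b(f)\quad(b\ne a).
\end{equation}

\begin{lemma}\label{lem:escape}
Let $V$ be a space of functions with $1\in V$ and $\dim V\le L$, on which $N$ is a norm. Then some nonzero $f\in V$ satisfies $\dist_N(zf,V)\ge\kappa sN(f)$.
\end{lemma}

\begin{proof}
Let $Af$ be the $N$-orthogonal projection of $zf$ onto $V$. Suppose that $N(zf-Af)\le\kappa sN(f)$ for all $f\in V$.

We first show that some index $a$ satisfies
\begin{equation}\label{eq:invert}
N((A-w_a)f)\ge\theta t_aN(f)\quad\text{for all }f\in V.
\end{equation}
Otherwise, for each $a$ there is $f_a\in V$ with $N(f_a)=1$ and $N((z-w_a)f_a)\le\theta t_a+\kappa s\le2\theta t_a$. By \eqref{eq:shift}, $\sum_{b\ne a}N_b(f_a)^2\le16\theta^2$. The functions $f_a1_{B_a}$ are $N$-orthogonal. So for every nonzero coefficient vector $v$,
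\[
N\Bigl(\sum_av_af_a\Bigr)\ge\bigl(\sqrt{1-16\theta^2}-4\theta\sqrt{L+1}\bigr)|v|>0.
\]
This contradicts $\dim V\le L$.

Fix $a$ as in \eqref{eq:invert}, and let $m$ be the maximum of $N_a(h)$ over $h\in V$ with $N(h)=1$. Each such $h$ equals $(A-w_a)f$ for some $f\in V$ with $N(f)\le1/(\theta t_a)$. By \eqref{eq:shift},
\[
N_a(h)\le\tfrac12\theta t_aN_a(f)+\kappa sN(f)\le\frac m2+\frac{\kappa s}{\theta t_a}.
\]
Thus $m\le(s/t_a)/(2L+2)$. But \eqref{eq:one} gives $m\ge N_a(1)/N(1)\ge(s/t_a)/\sqrt{2L+2}$, a contradiction.
\end{proof}

\subsubsection{Many groups of $L$ learners carry $L+1$ independent functions}

\begin{lemma}\label{lem:grow}
There are a set $\mathcal G\subset[n]^L$ of density at least $cs^{2L}$ and a number $\sigma\ge cs^L$ with the following property. For each $S\in\mathcal G$ there are functions $f_{S,0},\dots,f_{S,L}$ of the outputs indexed by $S$, bounded by $1$, such that
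\[
N\Bigl(\sum_kv_kf_{S,k}\Bigr)\ge\sigma|v|\quad\text{for all }v\in\mathbb R^{L+1}.
\]
\end{lemma}

\begin{proof}
Start with $f_0=1$ and $\sigma_0=1/\sqrt2$. Suppose that $l<L$ indices have been chosen, with functions $f_0,\dots,f_l$ satisfying the inequality with constant $\sigma_l$. Apply Lemma~\ref{lem:escape} to their span $V$. Scale the resulting $f$ so that its coefficients have $\ell^1$ norm $1$. Then $|f|\le1$ and $N(f)\ge\sigma_l/\sqrt L$.

Put $d_i=\dist_N(x_if,V)$ and $m_i=\max(N(f),N(x_if))$. Convexity and \eqref{eq:bounded} give
\[
d_i\le m_i,\qquad\avg_id_i\ge\kappa sN(f),\qquad\avg_im_i^2\le5N(f)^2.
\]
Let $t=\kappa s/5$, and call $i$ good if $d_i\ge tm_i$. The other indices contribute at most $t\sqrt5N(f)\le\kappa sN(f)/2$ to $\avg_id_i$. By Cauchy--Schwarz, the fraction of good indices is at least $\kappa^2s^2/20$. In particular a good index exists, so $t\le1$.

For a good $i$ set $f_{l+1}=x_if$. Let $h=\sum_{k\le l}v_kf_k$ and $r=N(h+v_{l+1}f_{l+1})$. Then $r\ge|v_{l+1}|d_i\ge t|v_{l+1}|m_i$. It follows that
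\[
|v_{l+1}|\le\frac{\sqrt L\,r}{t\sigma_l},\qquad
\sigma_l|(v_0,\dots,v_l)|\le N(h)\le r+|v_{l+1}|m_i\le\frac{2r}t.
\]
So we may take $\sigma_{l+1}=t\sigma_l/\sqrt{L+4}$. After $L$ steps the lemma follows.
\end{proof}

\subsubsection{Independent functions force large cross-moment minors}

For $S,S'\in\mathcal G$, let $G(S,S')$ be the $(L+1)\times(L+1)$ matrix with entries $\E[f_{S,k}f_{S',k'}]$. Define
\[
\mu_r=n^{-2L}\sum_{S,S'\in\mathcal G}\ \sum_{|I|=|I'|=r}\bigl(\det G(S,S')_{I,I'}\bigr)^2 .
\]
An empty determinant is $1$, so $\mu_0\ge cs^{4L}$.

\begin{lemma}\label{lem:minors}
There is $b\ge c\rho^2s^{2L-2}$ such that $\mu_{r+1}\ge b^2\mu_r$ for $0\le r\le L$.
\end{lemma}

\begin{proof}
We work in the exterior powers of $L^2(\Omega,\Prob)$, where the inner product of two wedges is the determinant of the inner products of their factors. Put $f_{S,I}=\bigwedge_{k\in I}f_{S,k}$ and define positive semidefinite operators
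\[
R_r(S)=\sum_{|I|=r}f_{S,I}\otimes f_{S,I},\qquad R_r=n^{-L}\sum_{S\in\mathcal G}R_r(S).
\]
Then $\mu_r=\|R_r\|_{\mathrm{HS}}^2$, where HS denotes the Hilbert--Schmidt norm.

Choose $a$ uniformly from $\{0,\dots,L\}$, independently of $H$, and put
\[
\psi=\sqrt{L+1}\,\frac s{t_a}\,\frac{H1_{B_a}}{\Prob(B_a)}.
\]
Then $\E_\psi\langle\psi,f\rangle^2=N(f)^2$ and $\|\psi\|_2^2\le(L+1)s^2/\rho^2$. Let $\iota_\psi$ be contraction with $\psi$. It has operator norm at most $\|\psi\|_2$ and acts by
\[
\iota_\psi f_{S,I}=\sum_{k\in I}\pm\langle\psi,f_{S,k}\rangle f_{S,I\setminus k}.
\]

Fix $S$. An orthogonal change of the list $(f_{S,k})_k$ leaves every $R_r(S)$ unchanged. For the next computation we may therefore take the list to be $N$-orthogonal. By Lemma~\ref{lem:grow}, $N(f_{S,k})\ge\sigma$ for each $k$. The cross terms vanish in expectation, and
\[
\E_\psi\,\iota_\psi R_{r+1}(S)\iota_\psi^*
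=\sum_{|I|=r+1}\sum_{k\in I}N(f_{S,k})^2\,f_{S,I\setminus k}\otimes f_{S,I\setminus k}\succeq\sigma^2R_r(S).
\]
Now sum over $S$. The Hilbert--Schmidt norm is monotone on positive semidefinite operators, so
\[
\sigma^2\|R_r\|_{\mathrm{HS}}\le(L+1)\frac{s^2}{\rho^2}\|R_{r+1}\|_{\mathrm{HS}}.
\]
Take $b=\sigma^2\rho^2/((L+1)s^2)$.
\end{proof}

\subsubsection{Local consistency leaves no witness}

Suppose that a score has a $(2^{-k}\tau,2^k\tau)$-witness. Since $L\ge2$, we have $s\ge\tau$ and $\rho s^{L-1}\ge\tau^L$. Thus $b\ge c\tau^{2L}$ and $\mu_0\ge c\tau^{4L}$.

Consider a pair $S,S'\in\mathcal G$ whose $2L$ indices are distinct and form a group with discrepancy at most $\delta$. Under an independent model for that group, the cross-moment matrix is a sum of at most $L$ matrices of rank at most one. Its entries are within $2\delta$ of those of $G(S,S')$. So the least singular value of $G(S,S')$ is at most $2(L+1)\delta$. The squared product of the other singular values is at most the sum of the squared $L\times L$ minors.

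All remaining pairs make up a fraction at most $\varepsilon+2L^2/n$ of $[n]^{2L}$, and their determinants are bounded by $(L+1)!$. Hence, by Lemma~\ref{lem:minors},
\[
\mu_{L+1}\le C\delta^2\mu_L+C(\varepsilon+1/n)\le C\delta^2b^{-2}\mu_{L+1}+C(\varepsilon+1/n).
\]
Either $\delta\ge cb\ge c\tau^{2L}$, or the first term can be absorbed on the left, in which case
\[
\varepsilon+1/n\ge c\mu_{L+1}\ge cb^{2(L+1)}\mu_0\ge c\tau^{4L(L+2)}.
\]
Both alternatives fail when
\begin{equation}\label{eq:tau}
\tau^2=C_0\Bigl(\delta^{1/L}+(\varepsilon+1/n)^{\frac1{2L(L+2)}}\Bigr)
\end{equation}
with $C_0=C_0(L)$ large enough. For this $\tau$, Lemma~\ref{lem:witness} gives $\Phi(z)\le C\tau$ for every score $z$.

\subsubsection{One labeling serves all scores}

\begin{lemma}\label{lem:common}
Let $\mathcal Z=-\mathcal Z$ be a compact convex set of functions with $\Phi(z)\le\tau$ for all $z\in\mathcal Z$. Then some labeling $Y$ satisfies $\|z-\E[z\mid Y]\|_2\le C\tau$ for all $z\in\mathcal Z$.
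\end{lemma}

\begin{proof}
We first find a labeling for any $m\le L+1$ elements $z_1,\dots,z_m$. Approximate each $z_k$ within $\tau$ by an $L$-valued function $\tilde z_k$. The vector $\tilde z=(\tilde z_k)_k$ takes at most $L^m$ values. By a union bound over a random direction, some unit vector $v$ satisfies
\[
|\langle v,p-p'\rangle|\ge c|p-p'|\quad\text{for all values }p,p'\text{ of }\tilde z.
\]
Since $m^{-1/2}\sum_kv_kz_k\in\mathcal Z$, we have $\Phi(\langle v,\tilde z\rangle)\le2\sqrt m\,\tau$. Choose a labeling $Y$ and centers $w_y$ attaining this distance. Let $p_y$ be a value of $\tilde z$ whose projection on $v$ is nearest to $w_y$. Pointwise,
\[
c|\tilde z-p_Y|\le|\langle v,\tilde z-p_Y\rangle|\le2|\langle v,\tilde z\rangle-w_Y|.
\]
So each $z_k$ is within $C\tau$ of the space of functions of $Y$, which has dimension at most $L$.

To handle all of $\mathcal Z$ we use the maximal volume principle (compare \cite{GT}). Let $m=\min(L,\dim\operatorname{span}\mathcal Z)$. Choose $z_1,\dots,z_m\in\mathcal Z$ spanning a parallelepiped of maximal volume $\mathcal V>0$. Write any $z\in\mathcal Z$ as $\sum_kv_kz_k+r$, with $r$ orthogonal to all $z_k$. Replacing $z_k$ by $z$ gives volume at least $|v_k|\mathcal V$, so $|v_k|\le1$.

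If $m<L$, then $r=0$. Otherwise, the first paragraph shows that the list $(z_1,\dots,z_L,z)$ has least singular value at most $C\tau$. The squared product of its other singular values is at most the sum of the squared volumes of its sublists of length $L$, hence at most $(L+1)\mathcal V^2$. The product of all its singular values is $\|r\|_2\mathcal V$. So $\|r\|_2\le C\tau$. The labeling found for $z_1,\dots,z_m$ therefore works for every $z$.
\end{proof}

The scores form a compact, convex, symmetric set. Lemma~\ref{lem:common} gives $\lambda(Y)\le C\tau^2$ with $\tau$ as in \eqref{eq:tau}. This proves Theorem~\ref{th:main}. \qed

\subsection{Proof of Corollary \ref{cor:test}}

By Markov's inequality, Theorem~\ref{th:main} applies with $\delta=\varepsilon=\sqrt D$. This gives the upper bound. For the lower bound, fix $Y$ and write the conditional law of a group as
\[
\E\Bigl[\bigotimes_{i\in T}\bigl(\E[\e_{X_i}\mid Y]+\xi_i\bigr)\Bigm|Y=y\Bigr].
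\]
On expanding, the term with no factor $\xi_i$ is a product distribution, and the terms with one such factor vanish. A term with $d\ge2$ such factors has $\ell^1$ norm at most $q^{d/2}|\Gamma^y_{i_1\dots i_d}|$. Hence $D\le C_{L,q}\sum_{d=2}^{2L}\gamma_d(Y)\le C_{L,q}\sqrt{\lambda(Y)}$ by Lemma~\ref{lem:compare}. \qed

\subsection{Proof of Theorem \ref{th:sharp}}

\textit{The group size $2L$ and the exponent $1/L$ are optimal, and exact consistency does not give the rate $1/n$ for $L\ge3$.}

We use Gauss quadrature in the following classical form. Let $\Lambda$ be a linear functional on polynomials of degree at most $2L-1$, with $\Lambda(1)=1$. Suppose that $\Lambda((1\pm t)p^2)>0$ for both signs and all nonzero $p$ of degree less than $L$. Then $\Lambda$ is integration against a probability measure on $L$ points of $(-1,1)$. These points are the roots of the monic orthogonal polynomial $p_L$ of degree $L$.

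All outputs below are $\pm1$, $z=\avg_iX_i$, and $\Theta$ is uniform on $\{0,1/L,\dots,1\}$. Any $L$ points leave some value of $\Theta$ at distance at least $1/(2L)$, so $\Phi(\Theta)\ge c$. Every labeling has $\lambda(Y)\ge\Phi(z)^2$.

\subsubsection{Matching $2L-1$ moments proves (a) and (b)}

Fix a rational $h\in(0,1]$. Given $\Theta$, let the $X_i$ be independent with mean $h\Theta$. All probabilities are rational, so this is the law of a sample. Since $\|z-h\Theta\|_2\le n^{-1/2}$, we have $\Phi(z)\ge ch-n^{-1/2}$. Hence $\lambda(Y)\ge ch^2$ for large $n$.

Replace $\Theta$ by its $L$-point quadrature. This gives an independent model that matches the expectation of every product of at most $2L-1$ distinct outputs. Taking $h=1$ proves (a). On a group of size $2L$ only the top Fourier coefficient can differ, and by at most $h^{2L}$. So $\delta_T\le h^{2L}$. Taking $\frac12\delta^{1/(2L)}\le h\le\delta^{1/(2L)}$ proves (b).

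\subsubsection{A negative correlation of size $1/n$ can hide a class}

With probability $1/2$, let $X$ be a uniformly random string with sum zero. Otherwise, let its entries be independent with mean $\frac12+h\Theta$ given $\Theta$, where $0<h\le\frac14$. Define $\Lambda_h(t^k)=\E[X_1\cdots X_k]$ for $k\le2L$. For a balanced string the odd moments vanish, the second is $-1/(n-1)$, and the higher even ones are $O(n^{-2})$. Writing $|p|$ for the norm of the coefficient vector,
\[
2\Lambda_h(p)=p(0)-\frac{p''(0)}{2(n-1)}+\E\,p(\tfrac12+h\Theta)+O(|p|n^{-2}).
\]

Consider the form $p\mapsto\Lambda_h(p^2)$ on polynomials of degree at most $L$. For $h=1/4$ and large $n$ it is positive definite, because $\Theta$ has $L+1$ values. For $p=t(t-\frac12)^{L-1}$,
\[
2\Lambda_h(p^2)\le-\frac{4^{1-L}}{n-1}+h^{2L-2}+O(n^{-2}).
\]
This is negative at $h_0=cn^{-1/(2L-2)}$ if $c$ is small. By continuity, the form is singular at some $h\in[h_0,1/4]$. Fix this $h$.

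For $p=\sum_{k<L}a_k(t-\frac12)^k$ we have $\E\,p(\frac12+h\Theta)^2\ge c\sum_ka_k^2h^{2k}$. Also $|a_{L-1}|\le C(|p(0)|+\sum_{k\le L-2}|a_k|)$. Therefore
\[
p(0)^2+\E\,p(\tfrac12+h\Theta)^2\ge ch^{2L-4}|p|^2.
\]
We have $1\pm t\ge1/4$ on $[0,3/4]$, and $nh^{2L-4}\to\infty$. So for large $n$ the forms $\Lambda_h((1\pm t)p^2)$ are positive definite in degree less than $L$.

Gauss quadrature now gives an $L$-point measure matching $\Lambda_h$ through degree $2L-1$. Singularity means that $\Lambda_h(p_L^2)=0$, so the match extends to degree $2L$. Thus $\delta_T=0$ for every group of size $2L$. On the other hand, the second half of the mixture gives
\[
\sqrt2\,\Phi(z)\ge ch-n^{-1/2}\ge c'n^{-1/(2L-2)}
\]
for $L\ge3$ and large $n$. This proves (c). \qed

\subsection{Proof of Theorem \ref{th:quartets}}

\textit{When the quartets fit an informative model, the correlations are governed by the error of the weighted vote.}

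In this subsection constants depend on $L$ and $K$. We abbreviate root mean square to RMS. Restricting an RMS over at most four indices to distinct indices costs only a constant factor.

The distance between the two marginals on fewer than four classifiers is at most their distance on any quartet containing them. This gives a \emph{transfer rule}. Take a product of at most four factors, each a coordinate of $W$ or of some $\e_{X_i}$ with its own free index $i$. Its expectations under $\Prob$ and $Q$ differ by $O(\delta)$ in RMS over the free indices. Indeed, $W$ is an average of bounded functions of single outputs, and averaging over an index does not increase an RMS.

Under $Q$, let $Y_0$ be the hidden label. Put $\xi_i^0=\e_{X_i}-M_i\e_{Y_0}$ and $r^0=W-\e_{Y_0}=\avg_iM_i^{-1}\xi_i^0$. Given $Y_0$, the $\xi_i^0$ are independent and centered. So $\E_Q|r^0|^2\le C/n$.

\subsubsection{The weighted vote is nearly an indicator vector}

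The vector $W$ is bounded and its coordinates sum to $1$. The indicator vector nearest to it is $\e_{\hat Y}$. Put $r=W-\e_{\hat Y}$. We claim that
\[
|r|^2\le C\sum_y(W_y^2-W_y)^2.
\]
Note that $|w^2-w|\ge\frac12\dist(w,\{0,1\})$. If every coordinate of $W$ is at distance less than $1/L$ from $\{0,1\}$, rounding gives an indicator vector, and the claim follows. Otherwise the right side is bounded below by a constant.

The right side has degree four, and its mean under $Q$ is $O(1/n)$. The transfer rule gives
\begin{equation}\label{eq:r}
\E|r|^2\le C\Delta.
\end{equation}

\subsubsection{The correlations under the weighted vote are $O(\Delta)$}

Put $\zeta_i=\e_{X_i}-M_iW$ and $\hat\xi_i=\e_{X_i}-M_i\e_{\hat Y}=\zeta_i+M_ir$. Let $a_i$ be vectors with $\avg_i|a_i|^2\le1$. Under $Q$ we have $\zeta_i=\xi_i^0-M_ir^0$, so $\avg_i\langle a_i,\zeta_i\rangle$ has second moment $O(1/n)$. By the transfer rule and Cauchy--Schwarz, its second moment under $\Prob$ is $O(\Delta)$. By \eqref{eq:r}, the same holds with $\hat\xi_i$ in place of $\zeta_i$. Duality now gives the case $d=1$ of
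\begin{equation}\label{eq:dual}
\Bigl(\avg\bigl|\E[f\,\hat\xi_{i_1}\otimes\dots\otimes\hat\xi_{i_d}]\bigr|^2\Bigr)^{1/2}\le C\sqrt\Delta\,\|f\|_2
\qquad(1\le d\le3)
\end{equation}
for every function $f$. The other cases follow by absorbing bounded coordinates of the extra factors into $f$.

For $d\in\{2,3\}$ and distinct indices, we claim that
\begin{equation}\label{eq:raw}
\E[1_{\hat Y=y}\,\hat\xi_{i_1}\otimes\dots\otimes\hat\xi_{i_d}]\quad\text{has RMS }O(\Delta).
\end{equation}
Compare it with $\E[W_y\,\zeta_{i_1}\otimes\dots\otimes\zeta_{i_d}]$, by substituting $W_y=1_{\hat Y=y}+r_y$ and $\zeta_i=\hat\xi_i-M_ir$. A term with exactly one factor from $r$ retains a factor $\hat\xi_i$, so it has RMS $O(\Delta)$ by \eqref{eq:r} and \eqref{eq:dual}. Terms with two or more such factors are $O(\Delta)$ by \eqref{eq:r}.

The product $W_y\,\zeta_{i_1}\otimes\dots\otimes\zeta_{i_d}$ has degree at most four. By the transfer rule it is enough to bound its mean under $Q$. Substitute $W_y=1_{Y_0=y}+r_y^0$ and $\zeta_i=\xi_i^0-M_ir^0$. The term without $r^0$ vanishes by conditional independence. In a term with one factor $r^0$, only the summands indexed by $i_1,\dots,i_d$ can contribute, giving $O(1/n)$. The remaining terms are $O(\E_Q|r^0|^2)=O(1/n)$. This proves \eqref{eq:raw}.

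It remains to center. Let $p=\Prob(\hat Y=y)>0$ and $v_i=\E[\hat\xi_i\mid\hat Y=y]$. The $v_i$ are bounded, and \eqref{eq:dual} with $f=1_{\hat Y=y}$ gives $p\avg_i|v_i|^2\le C\Delta$. Expand $p\,\Gamma^y_{i_1\dots i_d}$ using $\xi_i=\hat\xi_i-v_i$. Each term is either a bounded multiple of a moment in \eqref{eq:raw}, or $p$ times a product of at least two of the $v_i$. Each has RMS $O(\Delta)$. Hence
\[
\gamma_2(\hat Y)+\gamma_3(\hat Y)\le C\Delta.
\]

\subsubsection{The correlations under any labeling measure its distance from the vote}

The tensor $\Gamma^y_{i_1\dots i_d}$ is a fixed polynomial in the conditional law of those $d$ outputs. For nonzero positive measures $\nu,\nu'$ of masses $p,p'$, we have $p\|\nu/p-\nu'/p'\|_1\le2\|\nu-\nu'\|_1$. So $\Prob(Y=y)\Gamma^y_{i_1\dots i_d}$, taken as zero for an empty class, is Lipschitz in the restriction of $\Prob$ to the class $y$. After permuting labels, this gives $|\gamma_d(Y)-\gamma_d(\hat Y)|\le C\err(Y)$ for $d=2,3$. The upper bound of the theorem follows.

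Each coordinate of $W$ is a bounded multiple of a score. Lemma~\ref{lem:compare} and \eqref{eq:r} therefore give
\[
\E\bigl|\e_{\hat Y}-\E[W\mid Y]\bigr|^2\le C(\gamma_2(Y)+\Delta).
\]
Let $\e_{\sigma(y)}$ be an indicator vector nearest to $\E[W\mid Y=y]$. When $\hat Y\ne\sigma(Y)$, the squared distance on the left is at least $1/2$. Hence
\[
\Prob(\hat Y\ne\sigma(Y))\le C(\gamma_2(Y)+\Delta).
\]
If $\sigma$ is a permutation, this is the required lower bound. Otherwise $\sigma$ omits some label $y$. By the transfer rule and \eqref{eq:r}, $\Prob(\hat Y=y)\ge1/K-C\sqrt\Delta$. The last display then forces $\gamma_2(Y)+\Delta\ge c$, and the lower bound follows from $\err(Y)\le1$. \qed

\end{document}
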